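# Regression with Asymmetric Heavy-Tail Noise of Unknown Structure: A Dimension-Free Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the noise is skewed and has infinite variance, the accuracy with which a conditional mean can be learned depends on the structure of the noise. We ask what is lost by not knowing that structure. Assume $E[|Y|^p\mid X]\le 1$ for a known $p\in(1,2]$, and call any set of such conditional laws a noise model. An informed statistician is given a noise model and a dictionary of $2^d$ regression functions. Both are correct up to a root mean square error $\rho$, measured for the noise in Wasserstein distance. For every noise model, we determine the informed minimax risk from $n$ observations, taken over the worst dictionary and design. We then construct one estimator that attains this risk up to a constant, for all noise models at once, whenever $\rho\ge\rho_n=n^{-(p-1)/(3p-2)}$. This radius does not depend on $d$, and for $p<2$ its order cannot be reduced. Over the models whose informed risk is at most a fixed, large enough multiple of $\rho+\sqrt{d/n}$, the minimax rate without knowledge of the model is $\sqrt{d/n}+\min\{(d/n)^{1-1/p},\rho_n\}$. We also find the corresponding rates for Hölder classes. The estimator uses exhaustive search, and we make no claim of computational efficiency.

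## 1 Introduction

Insurance claims are usually small and occasionally enormous, and a premium must reflect their conditional mean. Discarding the large claims biases the estimate. Keeping them makes every fitted parameter noisy.

Takeuchi, Bengio and Kanamori [1] proposed to fit most parameters by quantile regression and to leave only a small correction to least squares. For additive noise they showed that the noise variance then enters the risk once, instead of once per parameter. Their method relies on the structure $Y=g(X)+\sigma(g(X))Z$, with $Z$ independent of $X$. They conjectured that enough quantile regressions would make this structure unnecessary, and warned that the correction might then become too complex for the gain to survive.

We answer the statistical question behind that conjecture: *if the noise has a useful structure, but we do not know which, how much of its benefit can be recovered?* Our robust fits use general bounded tests in place of quantiles. Under a known bound on the conditional $p$-th moment, we prove the following.

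- For each noise model, an explicit modulus gives the minimax risk over a neighborhood of radius $\rho$, for the worst dictionary of a given size and the worst design (Theorem 1).
- A single estimator attains all these risks up to a constant when $\rho\ge\rho_n$ (Theorem 2).
- For $p<2$, no estimator does so at a radius of smaller order (Theorem 3).
- For Hölder classes with uniform design, we find the exact rate under unknown stable noise, as defined in Section 3.4. For $p<2$ it is constant over a whole range of dimensions and smoothness levels (Theorem 4).

We use the following notation. Fix $1<p\le2$, and let $q=p/(p-1)$, so that $\rho_n=n^{-1/(q+2)}$. Let $\mathcal M$ be the set of laws $P$ on $\mathbb R$ with $\int|y|^p\,dP\le1$. We write $P\phi=\int\phi\,dP$, and $m(P)$ for the mean. The Wasserstein-1 distance is $W$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

The data are $n\ge3$ independent copies of $(X,Y)$. The law $P_x$ of $Y$ given $X=x$ always belongs to $\mathcal M$, so $g(x)=m(P_x)\in[-1,1]$. With $\|\cdot\|$ the $L^2$ norm under the design (the law of $X$), we put $\operatorname{risk}(\hat g)=(E\|\hat g-g\|^2)^{1/2}$.

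A *dictionary* $F$ is a set of at most $2^d$ functions with values in $[-1,1]$, for an integer $1\le d\le n$. It may, for example, be a net of a linear or neural-network class. We put $h=\sqrt{d/n}$. Constants $c,C>0$ depend only on $p$ unless stated otherwise.

## 2 Robust Methods and Adaptation

If only the moment bound is used, truncation methods give errors of order

$$(d/n)^{1/q}. \tag{1}$$

Bounds of this type hold for several classes and losses [3, 4, 5], and Tajdini et al. [5] prove a matching lower bound for linear regression. For $p<2$, this is polynomially slower than the Gaussian rate $\sqrt{d/n}$.

Particular structures allow more. Symmetric noise permits Gaussian rates up to logarithms, even for deep networks [6]. Independent noise permits bounds in terms of a noise quantile [7]. Kanamori and Takeuchi [2] develop quantile combinations for heteroscedastic noise. Each of these methods is designed for its own structure.

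Adaptation to an unknown error law is classical [8]. The $\rho$-estimators of [9] allow the error density to range over models of controlled complexity. Young, Shah and Samworth [10] need neither symmetry nor independence. They assume finite variance and a smooth, consistently estimable conditional score, and improve the constant in the risk. For a single location parameter, Compton and Valiant [11] show that two-point testing rates cannot in general be attained adaptively. Dang et al. [12] study optimality over neighborhoods for a single mean.

Adapting to all noise models raises three further difficulties. (i) The map $x\mapsto P_x$ is only measurable, so it cannot be estimated. (ii) A model is an arbitrary subset of an infinite-dimensional space, so there are too many models to select among directly. (iii) A robust fit based on the wrong model is biased, and the bias may be visible only in the tail.

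We use several established ideas: Hellinger moduli [13], estimation by tests [14], tests obtained from saddle points [15], tests between Wasserstein sets [16], and min–max selection from truncated comparisons [17, 9]. The main new step is a compression lemma (Lemma 4). It shows that the tests suited to *any* model can be taken from one list, whose size does not depend on $d$.

## 3 Adaptation to an Arbitrary Noise Model

### 3.1 Introductory Example

An informal calculation explains the exponent. Split the policyholders into $d$ equally likely classes. An event of conditional probability $d/n$ may never be observed in a given class, yet it can move the class mean by about $(d/n)^{1/q}$. This is the source of (1).

Now suppose that $E[\psi(Y,g(X))\mid X]=0$ for a bounded Lipschitz function $\psi(y,a)$ whose slope in $a$ is negative and bounded away from zero. If $\psi$ were known, solving this equation in each class would give the Gaussian rate.

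If $\psi$ is unknown, we can try every possibility. At accuracy $t$ there are about $\exp(t^{-2})$ Lipschitz functions of two variables, and each gives one candidate regression. By (1), choosing among the candidates costs $(t^{-2}/n)^{1/q}$. This equals $t$ when $t=\rho_n$.

A general model need not have such a $\psi$, and its best tests need not be Lipschitz. We show that the same radius suffices nonetheless.

### 3.2 Algorithm

A *table* is a measurable family $\chi=(\chi_{ab})_{a,b\in[-1,1]}$ of bounded functions of $y$, with $\chi_{ba}=-\chi_{ab}$. A positive value of $\chi_{ab}(y)$ is evidence for mean $b$ against mean $a$. Given a finite set $G$ of functions into $[-1,1]$ and $N$ observations, the *winner* for $\chi$ is

$$\hat f=\operatorname*{argmin}_{f\in G}\ \max_{f'\in G}\ \sum_{i=1}^N\chi_{f(X_i)f'(X_i)}(Y_i), \tag{2}$$

with ties broken by a fixed order.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$. We write $\operatorname{Select}(G)$ for the winner under the truncated least squares table

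$$\chi_{ab}(y)=\operatorname{clip}\big(\kappa_0[(y-a)^2-(y-b)^2]\big),\qquad \kappa_0=64^{1-q}r^{q-2},\qquad r=\Big(\frac{1+\log|G|}{N}\Big)^{1/q}. \tag{3}$$

For $0<\rho\le t$, Appendix B defines an explicit finite set of tables $\mathcal T(\rho,t)$. It depends only on $n,p,\rho,t$.

**Algorithm**

**Input:** the data, split into three blocks of size $N=\lfloor n/3\rfloor$, the dictionary $F$, and $p$.

(1) For each pair $\rho\le t\le8$ in $\{2^i\rho_n:i\ge0\}$ and each table in $\mathcal T(\rho,t)$, compute the winner in $F$ on the first block. Project its values onto each closed interval with endpoints in $n^{-1}\mathbb Z\cap[-1,1]$. Let $G(\rho,t)$ be the list of resulting functions.

(2) For each pair, compute $\operatorname{Select}(G(\rho,t))$ on the second block.

(3) Apply $\operatorname{Select}$ on the third block to the functions obtained in step (2).

**Output:** the selected function $\hat g$.

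The division of labor comes from [1]. Robust fits carry the dependence on $d$, and squared error is used only for a correction of limited complexity. Difficulty (i) is avoided because $P_x$ is never estimated. Lemma 4 handles (ii), and steps (2) and (3) handle (iii).

### 3.3 Applicable Class of Problems

A *noise model* is any nonempty set $\mathcal P\subset\mathcal M$. Its members are laws of $Y$ itself, so it may tie the shape of the noise to the mean in any way. Put $w(Q)=\inf_{P\in\mathcal P}W(Q,P)$. The neighborhood $\mathcal N_\rho(F,\mathcal P)$ consists of the laws of $(X,Y)$ with

$$\min_{f\in F}\|f-g\|\le\rho,\qquad E\,w(P_X)^2\le\rho^2. \tag{4}$$

Here $P_X$ is the conditional law $P_x$ evaluated at $x=X$. The *informed risk* is

$$R_{n,d}(\mathcal P,\rho)=\sup_{F,\ \text{design}}\ \inf_{\tilde g}\ \sup\ \operatorname{risk}(\tilde g).$$

The last supremum runs over the laws in $\mathcal N_\rho(F,\mathcal P)$ with the given design. The estimator $\tilde g$ may use $\mathcal P$, $\rho$, $F$ and the design.

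To describe this risk, let $D_a(Q)=w(Q)^2+(m(Q)-a)^2$. For a finitely supported probability $\pi$ on $\mathcal M$, let $\bar\pi$ be the corresponding mixture and $\pi D_a$ the average of $D_a$. Define

$$\omega(\mathcal P,\rho,h)=\sup_{a,b\in[-1,1]}\ \sup_{\pi_0,\pi_1}\ \frac{|a-b|}{\big\{1+\rho^{-2}(\pi_0D_a+\pi_1D_b)+h^{-2}H^2(\bar\pi_0,\bar\pi_1)\big\}^{1/2}}. \tag{5}$$

> **Theorem 1.** For every noise model $\mathcal P$ and every $0<\rho\le1$,
> $$\tfrac1{42}\,\omega(\mathcal P,\rho,h)\le R_{n,d}(\mathcal P,\rho)\le C\,\omega(\mathcal P,\rho,h)$$
> (proof in Appendix C).

The main result is that, from radius $\rho_n$ on, knowing the model is worth at most a constant factor.

> **Theorem 2.** For every dictionary $F$, every noise model $\mathcal P$, every $\rho\in[\rho_n,1]$ and every law in $\mathcal N_\rho(F,\mathcal P)$, the output of the algorithm satisfies
> $$\operatorname{risk}(\hat g)\le C\,R_{n,d}(\mathcal P,\rho),$$
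> where $C$ depends only on $p$ (proof in Appendix C).

Since $\hat g$ does not use $\mathcal P$, we may take $\mathcal P$ to be the set of true conditional laws. The theorem therefore asks nothing of the noise beyond the moment bound.

### 3.4 Some Properties of Common Noise Models

Call $\mathcal P$ *$K$-stable* if $\omega(\mathcal P,\rho,h)\le K(\rho+h)$ for all $\rho,h\in(0,1]$. By Theorem 1, these are the models in which the informed statistician has the Gaussian rate and loses only linearly from misspecification. A robust estimating equation for the mean is sufficient for stability.

> **Property 1.** Let $A\ge1$. Suppose that for each $a\in[-1,1]$ there is an $A$-Lipschitz function $\psi_a$, with $|\psi_a|\le A$, such that $P\psi_a$ lies between $(m(P)-a)/A$ and $A(m(P)-a)$ for all $P\in\mathcal P$. Then $\mathcal P$ is $6A^2$-stable (proof in Appendix D).

> **Property 2.** Each of the following subsets of $\mathcal M$ is stable.
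>
> (a) The laws that are symmetric about their mean, with $K=54$.
>
> (b) The laws of $\mu+\sigma Z$, with $\mu\in\mathbb R$ and $\sigma\ge0$, for a fixed nondegenerate mean-zero $Z$.
>
> (c) The translates of mixtures of finitely many fixed mean-zero laws.
>
> (d) A family $\{P_\mu\}$ indexed by its mean over an interval, if for some bounded Lipschitz $\varphi$ the difference quotients of $\mu\mapsto P_\mu\varphi$ lie between two positive constants.
>
> In (b)–(d), $K$ depends on the fixed ingredients (proof in Appendix D).

Under the moment bound, case (b) contains the structure of [1], and it allows the scale to be any function of $X$. Cases (c) and (d) also allow the shape of the noise to vary.

## 4 The Price of Adaptation

Say that a law of $(X,Y)$ has *$K$-stable noise* if all its conditional laws belong to one $K$-stable model. Let $R^K_{n,d}$ be the minimax risk over laws with $g\in F$ and $K$-stable noise, again for the worst dictionary and design. Now the estimator is not told the model.

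> **Theorem 3.** (a) For $K\ge54$, up to constants depending on $p$ and $K$,
> $$R^K_{n,d}\asymp\sqrt{d/n}+\min\{(d/n)^{1/q},\ \rho_n\}.$$
>
> (b) Let $d=\lfloor\rho_n^{-2}\rfloor$. There is a dictionary $F$ such that, for every estimator $\tilde g$ and every $\rho\in(0,1]$, some model $\mathcal P$ and some law in $\mathcal N_\rho(F,\mathcal P)$ satisfy
> $$\operatorname{risk}(\tilde g)\ge \frac{c\,\rho_n}{\rho+\rho_n^{q/2}}\ R_{n,d}(\mathcal P,\rho).$$
> For $p<2$ and $\rho=o(\rho_n)$, the factor tends to infinity (proof in Appendix E).

For $p<2$, part (a) has three regimes. Up to $d=n^{2/(q+2)}$, an unknown stable structure does not improve on (1) in the worst case. Between $n^{2/(q+2)}$ and $n^{q/(q+2)}$, the rate stays at $\rho_n$ while the dictionary grows. Beyond that, the rate is Gaussian.

For instance, take $p=3/2$ and $d=n^{3/5}$. The rate (1) is $n^{-2/15}$. Under any fixed stable model, the algorithm attains the Gaussian rate $n^{-1/5}$.

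## 5 Application to Smooth Regression Functions

Let $X$ be uniform on $[0,1]^k$, and let $g$ range over the unit ball of the Hölder space of smoothness $\beta>0$. Put $\gamma=k/\beta$.

> **Theorem 4.** For $K\ge54$, the minimax risk over these laws with $K$-stable noise is of order
> $$\begin{cases}n^{-1/(q+\gamma)},&\gamma\le2,\\ n^{-1/(q+2)},&2\le\gamma\le q,\\ n^{-1/(2+\gamma)},&\gamma\ge q,\end{cases}$$
> with constants depending on $p,K,k,\beta$ (proof in Appendix E).

Truncation alone gives $n^{-1/(q+\gamma)}$. For $p<2$, this can therefore be improved exactly when $k>2\beta$. The Gaussian rate is attainable exactly when $k\ge q\beta$.

## 6 Conclusion

Under a conditional moment bound, one estimator is minimax up to a constant over the neighborhoods of every noise model, provided their radius is at least $n^{-(p-1)/(3p-2)}$. For $p<2$ this order is necessary. Dropping the noise structure does make the correction more complex, as [1] anticipated, but the added complexity is bounded independently of the regression class.

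Three questions remain open here. The algorithm is an exhaustive search, and we do not know an efficient version. It uses the value of $p$ and the moment bound. Finally, the benchmark of Theorem 2 concerns the worst dictionary and design, and a particular pair may permit a smaller risk.

## A Lemmas on Selection and Lower Bounds

Write $\Pi_I$ for projection onto a closed interval $I$, and $\|\cdot\|_N$ for the empirical $L^2$ norm.

**Lemma 1.** Suppose that $\lambda>0$ and that a table satisfies

$$\log P_xe^{\chi_{ab}}\le\lambda\{U(x,a)-(a-b)^2\}\quad\text{for all }x,a,b.$$

Then, for every fixed $f^*\in G$ and $I$, the winner satisfies

$$E\|\Pi_I\hat f-\Pi_If^*\|^2\le4E\,U(X,f^*(X))+\Big(\frac4\lambda+2|I|^2\Big)\frac{\log|G|}N .$$

**proof:** Let $T(f,f')$ be the sum in (2). Put $V(f)=N\lambda\|f-f^*\|_N^2$ and $S=\max_f\{T(f^*,f)+V(f)\}$. Conditioning on the inputs and applying Jensen's inequality gives

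$$ES\le N\lambda\,EU(X,f^*(X))+\log|G|.$$

By antisymmetry and the definition of $\hat f$,

$$V(\hat f)\le S+T(\hat f,f^*)\le S+\max_fT(f^*,f)\le2S.$$

To pass to the population norm, assume $|I|>0$ and let $u_f=\Pi_If-\Pi_If^*$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

$$E\exp\Big\{\frac N{2|I|^2}\big(\|u_f\|^2-2\|u_f\|_N^2\big)\Big\}\le1.$$

Hence $E\max_f(\|u_f\|^2-2\|u_f\|_N^2)\le2|I|^2\log|G|/N$. Combine this with $\|u_f\|_N\le\|f-f^*\|_N$. **Q.E.D.**

**Lemma 2.** For a fixed list $G$, with $r$ as in (3),

$$\operatorname{risk}(\operatorname{Select}(G))\le C\big(\min_{f\in G}\|f-g\|+r\big).$$

**proof:** We may assume $r\le1$. For all real $z$ we have $e^{\operatorname{clip}z}\le1+z+|z|^p$. Take $z=\kappa_0(b-a)(2Y-a-b)$, with $Y\sim P_x$, and put $s=|a-b|$. Then

$$Ez\le\kappa_0\{2(g(x)-a)^2-s^2/2\},\qquad E|z|^p\le16\kappa_0^ps^p\le16\kappa_0^pr^{p-2}(r^2+s^2)=\frac{\kappa_0}4(r^2+s^2).$$

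Lemma 1 therefore applies with $\lambda=\kappa_0/4$, $U=r^2+8(g(x)-a)^2$ and $I=[-1,1]$. Its last term is at most $Cr^2$, because $\log|G|/N\le r^q\le r^2$. **Q.E.D.**

We also use the following form of Assouad's lemma [18].

**Lemma 3.** Consider laws with a common design, and target functions $f_\theta$, both indexed by $\theta\in\{0,1\}^M$. Let $S_1,\dots,S_M$ be disjoint. Suppose that on $S_j$ the function $f_\theta$ depends only on $\theta_j$, and that its two versions there differ by $u_j$. If laws whose indices differ in one coordinate have $H^2\le1/(4n)$, then every estimator satisfies

$$\max_\theta E_\theta\|\tilde g-f_\theta\|^2\ge\frac18\sum_j\|u_j\|^2.$$

**proof:** Neighboring sample laws have $H^2\le1/4$, so their total variation distance is at most $1/2$. Their two squared losses on $S_j$ sum to at least $\|u_j\|^2/2$. The average of the two expected losses is thus at least $\|u_j\|^2/8$. Average over $\theta$ and sum over $j$. **Q.E.D.**

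## B The Compression Lemma

**Lemma 4.** For $0<\rho\le t$, there is a finite set of tables $\mathcal T(\rho,t)$, depending only on $n,p,\rho,t$, with the following properties. Put $L=t/\rho$ and $\kappa=h^2/t^2$.

(a) If $t\ge2\omega(\mathcal P,\rho,h)$, then some table in $\mathcal T(\rho,t)$ satisfies

$$\log Qe^{\chi_{ab}}\le\frac\kappa8\big\{t^2+16L^2D_a(Q)-(a-b)^2\big\} \tag{6}$$

for all $Q\in\mathcal M$ and $a,b\in[-1,1]$.

(b) If $\rho\ge\rho_n$, then $\log|\mathcal T(\rho,t)|\le Cnt^q$.

**proof:** We use $D_a\le8$ and the triangle inequality

$$\sqrt{D_b(Q')}\le\sqrt{D_a(Q)}+|a-b|+\sqrt2\,W(Q,Q'). \tag{7}$$

*Step 1: a grid for the response.* For $0<\varepsilon\le1$, let

$$\Gamma=\Big\{y\in\mathbb R:\int_0^y\frac{dz}{1+|z|^p}\in\varepsilon\mathbb Z\Big\}.$$

Since $p>1$, we have $|\Gamma|\le C/\varepsilon$. For $y\neq0$, let $\tau y$ be the first point of $\Gamma\setminus\{y\}$ met when moving from $y$ to $0$. Put $\tau0=0$. Then

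$$|\tau y|\le|y|,\qquad |y-\tau y|\le\varepsilon(1+|y|^p).$$

Thus $\tau$ maps $\mathcal M$ into the set $\mathcal M_\Gamma$ of its members supported on $\Gamma$. It moves each law by at most $2\varepsilon$ in $W$.

*Step 2: a test for one pair.* Assume the hypothesis of (a). Fix $a<b$ in $[-1,1]$ with $s=b-a\ge t$, and let $\varepsilon\le s/(8L)$. Note that $\kappa s^2\ge h^2\ge1/n$. By (5), all $\pi_0,\pi_1$ satisfy

$$H^2(\bar\pi_0,\bar\pi_1)+\kappa L^2(\pi_0D_a+\pi_1D_b)\ge h^2(4s^2/t^2-1)\ge3\kappa s^2 .$$

For laws $P,Q$ on $\Gamma$, with masses $P(y),Q(y)$,

$$H^2(P,Q)\le\sum_y\frac{(Q(y)-P(y))^2}{P(y)+Q(y)}=\max_{\phi\in[-1,1]^\Gamma}\{2(Q-P)\phi-(P+Q)\phi^2\}.$$

Fan's minimax theorem [19] allows maximum and infimum to be exchanged for a function that is continuous and concave on a compact convex set, and affine in a second argument ranging over a convex set. Apply it to $\phi$ and to pairs $(\pi_0,\pi_1)$ on $\mathcal M_\Gamma$. We obtain one $\phi$ for which

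$$\alpha_0=\sup_{Q\in\mathcal M_\Gamma}\{Q(2\phi+\phi^2)-\kappa L^2D_a(Q)\},\qquad \alpha_1=\sup_{Q\in\mathcal M_\Gamma}\{Q(-2\phi+\phi^2)-\kappa L^2D_b(Q)\}$$

satisfy $\alpha_0+\alpha_1\le-3\kappa s^2$. Put $\xi=(\alpha_0-\alpha_1)/2$. Then $|\xi|\le3+8\rho^{-2}$, and for all $Q\in\mathcal M_\Gamma$,

$$\begin{aligned}Q(2\phi+\phi^2)-\xi&\le-\tfrac32\kappa s^2+\kappa L^2D_a(Q),\\ Q(-2\phi+\phi^2)+\xi&\le-\tfrac32\kappa s^2+\kappa L^2D_b(Q).\end{aligned} \tag{8}$$

*Step 3: the test has small increments on average.* The two inequalities (8) imply

$$|2Q'\phi-\xi|\le\kappa L^2\max\{D_a(Q'),D_b(Q')\}\qquad(Q'\in\mathcal M_\Gamma). \tag{9}$$

Let $Y\sim Q\in\mathcal M$. Put $D=\min\{D_a(Q),D_b(Q)\}$, and put $\Delta(y)=|\phi(y)-\phi(\tau y)|$ for $y\in\Gamma$.

For $i\ge1$, let $Q^+$ be the law of whichever of $\tau^iY$ and $\tau^{i+1}Y$ has the larger value of $\phi$, taking the first in a tie. Let $Q^-$ be the law of the other. Both belong to $\mathcal M_\Gamma$ and are within $2(i+1)\varepsilon$ of $Q$. By (7) and (9),

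$$E\Delta(\tau^iY)=Q^+\phi-Q^-\phi\le32(i+1)^2\kappa L^2(D+s^2).$$

For $y\in\Gamma$, let $v(y)$ be the smallest integer power of $2$ that is at least

$$\max\Big\{\frac1n,\ \max_{l\ge0}2^{-l}\Delta(\tau^ly)\Big\}.$$

Then $1/n\le v\le2$, $v\ge\Delta$ and $v(y)\ge v(\tau y)/2$. Since $\sum_{l\ge0}2^{-l}(l+2)^2=22$,

$$Ev(\tau Y)\le\frac2n+2\sum_{l\ge0}2^{-l}E\Delta(\tau^{l+1}Y)\le2^{11}\kappa L^2(D+s^2). \tag{10}$$

*Step 4: rounding the test.* Put $\eta=2^{-14}L^{-2}$. Round $\phi(y)$ toward zero to a multiple $\tilde\phi(y)$ of $\eta v(y)$. Round $\xi$ toward zero to a multiple $\tilde\xi$ of $1/(4n)$.

We have $\tilde\phi^2\le\phi^2$, and (7) gives $D_a(\tau Q)\le2D_a(Q)+16\varepsilon^2$, where $\tau Q$ is the law of $\tau Y$. By (8) and (10),

$$\begin{aligned}E(2\tilde\phi+\tilde\phi^2)(\tau Y)-\tilde\xi&\le-\tfrac32\kappa s^2+\kappa L^2\{2D_a(Q)+16\varepsilon^2\}+\tfrac14\kappa(D+s^2)+\tfrac14\kappa s^2\\&\le-\tfrac34\kappa s^2+3\kappa L^2D_a(Q).\end{aligned}$$

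The second line of (8) is treated in the same way. Define

$$\chi(y)=\tfrac12\tilde\phi(\tau y)-\tfrac14\tilde\xi. \tag{11}$$

Since $e^z\le1+z+z^2$ for $|z|\le1$, every $Q\in\mathcal M$ satisfies

$$\log Qe^{\chi}\le-\tfrac3{16}\kappa s^2+\kappa L^2D_a(Q),\qquad\log Qe^{-\chi}\le-\tfrac3{16}\kappa s^2+\kappa L^2D_b(Q). \tag{12}$$

*Step 5: counting the rounded tests.* Let $\mathcal C_\varepsilon$ be the set of all functions (11) with the following ingredients. The number $\tilde\xi$ is a multiple of $1/(4n)$ with $|\tilde\xi|\le3+8\rho^{-2}$. The function $\tilde\phi:\Gamma\to[-1,1]$ admits some $v:\Gamma\to2^{\mathbb Z}\cap[1/n,2]$ such that

$$v(y)\ge v(\tau y)/2,\qquad\tilde\phi(y)\in\eta v(y)\mathbb Z,\qquad|\tilde\phi(y)-\tilde\phi(\tau y)|\le4v(y).$$

This set does not involve $\mathcal P$ or $d$. It contains the test of Step 4, whose increments are at most $\Delta(y)+\eta v(y)+\eta v(\tau y)\le4v(y)$.

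We count outward from $0$, as in differential coding with an adaptive step size. There are at most $\log_2(4n)$ choices of $v(0)$. On a half-line with $J$ nonzero grid points, the numbers $1+\log_2(v(y)/v(\tau y))$ are nonnegative integers with sum at most $J+\log_2(2n)$. They can be chosen in at most $2n\cdot4^J$ ways.

Given $v$, there are at most $3n/\eta$ choices of $\tilde\phi(0)$, and at most $9/\eta$ choices at each further point. For $\rho\ge\rho_n$, there are at most $Cn^2$ choices of $\tilde\xi$. In that case,

$$\log|\mathcal C_\varepsilon|\le C\{\varepsilon^{-1}\log(2L)+\log n\}. \tag{13}$$

*Step 6: assembling the tables.* For $j\ge0$ with $s_j=2^jt\le2$, put $\varepsilon_j=s_j/(8L)=2^j\rho/8$. If $s_j\le b-a<2s_j$, round $a$ down and $b$ up to points $a',b'$ of $\{-1,1\}\cup(\varepsilon_j\mathbb Z\cap[-1,1])$.

Define $\mathcal T(\rho,t)$ by assigning, in all possible ways, a member of $\mathcal C_{\varepsilon_j}$ to each resulting triple $(j,a',b')$ and using it as $\chi_{ab}$. Put $\chi_{ba}=-\chi_{ab}$, and put $\chi_{ab}=0$ when $|a-b|<t$.

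To prove (a), use the test (12) for each pair $(a',b')$, with $\varepsilon=\varepsilon_j$. We have $D_{a'}\le2D_a+2\varepsilon_j^2$ and $2L^2\varepsilon_j^2\le(b'-a')^2/32$. Hence

$$\log Qe^{\chi_{ab}}\le-\tfrac18\kappa(b-a)^2+2\kappa L^2D_a(Q),$$

and the same holds with $a$ and $b$ exchanged. When $|a-b|<t$, inequality (6) is immediate.

To prove (b), note that there are at most $CL/\varepsilon_j$ triples at scale $j$. Sum (13), and use $\log n\le C/\rho_n$ and $\rho_n^{-2}=n\rho_n^q$:

$$\log|\mathcal T(\rho,t)|\le CL\{\rho^{-2}\log(2L)+\rho^{-1}\log n\}\le CL^2\rho_n^{-2}\le Cn(L\rho_n)^q\le Cnt^q.$$

**Q.E.D.**

## C Proof of Theorems 1 and 2

Write $\omega(\rho)=\omega(\mathcal P,\rho,h)$. It is nondecreasing and at most $2$, and $\omega(2\rho)\le2\omega(\rho)$. Also, for $\rho\le1$,

$$\omega(\rho)\ge\rho/\sqrt2,\qquad\omega(\rho)\ge h\operatorname{diam}m(\mathcal P)/\sqrt3. \tag{14}$$

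For the first bound, take $\pi_0=\pi_1=\delta_P$ with $P\in\mathcal P$, $a=m(P)$ and $|b-a|=\rho$. For the second, take point masses at two members of $\mathcal P$, and let $a,b$ be their means.

**proof of the upper bound in Theorem 1:** Let $t\ge\max\{\rho,2\omega(\rho)\}$. Let $\hat f$ be the winner in $F$, on $N=\lfloor n/3\rfloor\ge n/5$ observations, for a table satisfying (6). Let $f^*\in F$ be closest to $g$. By (4), $E\,D_{f^*(X)}(P_X)\le2\rho^2$. Lemma 1, with $\lambda=\kappa/8$, gives

$$E\|\Pi_I\hat f-\Pi_If^*\|^2\le292\,t^2+10|I|^2h^2.$$

If $I\supset m(\mathcal P)$, then $|\Pi_Ig(x)-g(x)|\le w(P_x)$, so $\|\Pi_If^*-g\|\le2\rho$. Therefore

$$\operatorname{risk}(\Pi_I\hat f)\le C(t+|I|h). \tag{15}$$

Take $t=2\omega(\rho)$, let $I$ be the closed convex hull of $m(\mathcal P)$, and apply (14). **Q.E.D.**

**proof of the lower bound in Theorem 1:** Write $R=R_{n,d}(\mathcal P,\rho)$ and use the uniform design on $[0,1]$. We may restrict attention to estimators with values in $[-1,1]$. Fix $P_*\in\mathcal P$. Fix also $a,b,\pi_0,\pi_1$, and let $B\ge1$ be the denominator in (5).

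Choose disjoint intervals $S_1,\dots,S_d$, each of length $1/(4dB^2)$. Let $f_\theta$ equal $a$ on $S_j$ if $\theta_j=0$, and $b$ if $\theta_j=1$. Elsewhere put $f_\theta=m(P_*)$ and $P_x=P_*$. Take $F=\{f_\theta\}$.

Cut $S_j$ into $J$ equal pieces and regard each piece as a circle. On each circle, assign the laws in the support of $\pi_{\theta_j}$ to arcs with lengths proportional to their weights. Rotate the circles by independent uniform angles. For every choice of the rotations,

$$\|g-f_\theta\|^2+E\,w(P_X)^2\le\rho^2/4,$$

so the resulting law belongs to $\mathcal N_\rho(F,\mathcal P)$.

As $J\to\infty$, the probability that two inputs share a piece tends to zero. The sample law, averaged over the rotations, therefore converges in total variation to the law of an independent sample with $P_x=\bar\pi_{\theta_j}$ on $S_j$. For a single observation, neighboring limit laws have

$$H^2=\frac{H^2(\bar\pi_0,\bar\pi_1)}{4dB^2}\le\frac1{4n}.$$

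The loss is bounded, so Lemma 3 and the triangle inequality give $R\ge|a-b|/(\sqrt{32}B)-\rho$. Hence $R\ge\omega(\rho)/6-\rho$.

Next, choose $z\in\{-1,1\}$ with $|z-m(P_*)|\ge1$, and put $Q=(1-\rho/2)P_*+(\rho/2)\delta_z\in\mathcal M$. Then

$$\rho/2\le|m(Q)-m(P_*)|\le W(Q,P_*)\le\rho.$$

Take the dictionary consisting of the constant $m(P_*)$, and assign $P_*$ or $Q$ to each of $8n$ equal intervals. All these laws satisfy (4). Lemma 3, applied to their regression functions, gives $R\ge\rho/6$. Together the two bounds give $7R\ge\omega(\rho)/6$. **Q.E.D.**

**proof of Theorem 2:** Choose a grid value $\rho'\in[\rho,2\rho)$. Let $t$ be the smallest grid value that is at least $\max\{\rho',2\omega(\rho')\}$. Then $t\le8$, and $t\le C\omega(\rho)$ by (14).

Let $I$ be the smallest closed interval with endpoints in $n^{-1}\mathbb Z$ that contains $m(\mathcal P)$. By (14), $|I|h\le Ct$. Apply (15) with $\rho'$ in place of $\rho$. It shows that

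$$E\min_{f\in G(\rho',t)}\|f-g\|^2\le Ct^2.$$

Lemma 4(b) and the bound $\log n\le Cn\rho_n^q$ give $1+\log|G(\rho',t)|\le Cnt^q$. By Lemma 2, applied conditionally on the first block, the function selected from this list has risk at most $Ct$.

Step (3) compares at most $C\log^2n$ functions. A second application of Lemma 2 gives

$$\operatorname{risk}(\hat g)\le C(t+\rho_n)\le C\omega(\rho).$$

The lower bound of Theorem 1 completes the proof. **Q.E.D.**

## D Proof of Properties 1 and 2

**proof of Property 1:** Let $a<b$. The function $z\mapsto\min(z/A,Az)$ is $A$-Lipschitz. Hence, for $P\in\mathcal P$,

$$(b-a)/A-A|m(P)-b|\le P\psi_a\le A|m(P)-a|.$$

Approximating $Q\in\mathcal M$ by members of $\mathcal P$ in $W$, we obtain

$$(b-a)/A-3A\sqrt{D_b(Q)}\le Q\psi_a\le3A\sqrt{D_a(Q)}.$$

Average the left inequality over $\pi_1$ and the right one over $\pi_0$. Since $(\bar\pi_1-\bar\pi_0)\psi_a\le2AH(\bar\pi_0,\bar\pi_1)$, we get $(b-a)/A\le(6A\rho+2Ah)B$, where $B$ is the denominator in (5). **Q.E.D.**

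**proof of Property 2:** Suppose that $\psi$ is bounded, Lipschitz and nondecreasing, with slope bounded below by a positive constant on $[-3,3]$. Suppose also that $\int\psi(y-m(P))\,dP=0$ for all $P\in\mathcal P$. Every $P\in\mathcal M$ has $P(|Y|<2)\ge1/2$, so Property 1 applies to $\psi_a=\psi(\cdot-a)$.

(a) Take $\psi=\Pi_{[-3,3]}$. Then $A=3$ suffices.

(b) With $u(v)=v/(1+v)$, take $\psi(z)=E[u(z_+Z_-)-u(z_-Z_+)]$. It is bounded, Lipschitz and increasing. Its slope on $[-3,3]$ is at least $\min_\pm E[Z_\pm(1+3Z_\pm)^{-2}]>0$. For an independent copy $Z'$ of $Z$,

$$E\psi(\sigma Z')=Eu(\sigma Z'_+Z_-)-Eu(\sigma Z'_-Z_+)=0.$$

(c) Let $\nu_1,\dots,\nu_l$ be the laws. The linear map $\varphi\mapsto(\nu_j\varphi)_{j\le l}$ on bounded Lipschitz functions has finite-dimensional range, so it has a bounded right inverse on that range. The image of $\Pi_{[-T,T]}$ tends to zero as $T\to\infty$. Hence there are functions $\varphi_T$ with the same image whose supremum and Lipschitz norms tend to zero.

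Put $\psi=\Pi_{[-T,T]}-\varphi_T$. For large $T$, each function $s\mapsto\nu_j\psi(\cdot+s)$ vanishes at $0$ and has slope in $[1/2,3/2]$ on $[-2,2]$. The same holds for mixtures. Apply Property 1 to $\psi(\cdot-a)$.

(d) Extend $e(\mu)=P_\mu\varphi$ continuously to $[-1,1]$, with slope one outside the given interval. Apply Property 1 to $\psi_a=\varphi-e(a)$. **Q.E.D.**

## E Proof of Theorems 3 and 4

The construction gives each region a visible label, consisting of a mean level and the position of an atom. An informed statistician can read the tail contribution from the label. Without the model, this contribution must be estimated separately for each label.

**Lemma 5.** Let $M\le n$. Let $S_j$ be finitely many disjoint sets, each of design probability at most $1/M$. Let $u_j$ take values in $[0,1]$ and vanish outside $S_j$. Let $g_0$ take values in $[0,1/8]$ and equal a constant $a_j$ on $S_j$. Suppose that $0<t\le1/36$, that $(8t)^q\le M/(12n)$, and that one of the following holds:

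- there are at most $1/(36t)$ sets;
- the $a_j$ are distinct multiples of $c_0/M$ for some $c_0>0$, and $t^2M\le c_0/648$.

Then the functions $g_\theta=g_0+t\sum_j\theta_ju_j$, with $\theta_j\in\{0,1\}$, are regression functions of laws with $54$-stable noise. Under one of these laws, any given estimator has squared risk at least $t^2\sum_j\|u_j\|^2/8$.

**proof:** Order the sets so that $a_j$ is nondecreasing. Put $J=\lfloor1/(36t)\rfloor\ge1/(72t)$ and $y_j=1/2+9t\,(j\bmod J)\in[1/2,3/4]$. The points $(a_j,y_j)$ are $9t$-separated in the maximum norm. Indeed, equal values of $y_j$ can occur only in the second case, and then the $a_j$ differ by at least $Jc_0/M\ge9t$.

Put $\varepsilon=(8t)^q\le1/12$. Outside the sets let $P_x^\theta=\delta_{g_0(x)}$. On $S_j$ let

$$P_x^\theta=\frac{u_j(x)}4\,\delta_{y_j}+\Big(1-\frac{u_j(x)}4-\varepsilon\Big)\delta_{z(x)}+\varepsilon\,\delta_{1+t\theta_ju_j(x)/\varepsilon},\qquad z(x)=\frac{a_j-u_j(x)y_j/4-\varepsilon}{1-u_j(x)/4-\varepsilon}.$$

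Then $z(x)\in[-1,1/8]$ and $m(P^\theta_x)=g_\theta(x)$. The first two atoms contribute at most $1/2+\varepsilon$ to the $p$-th moment. The last contributes at most $2\varepsilon+2t^p\varepsilon^{1-p}\le2\varepsilon+1/4$. Thus $P_x^\theta\in\mathcal M$.

Neighboring joint laws have $H^2\le2\varepsilon/M\le1/(4n)$, so Lemma 3 gives the risk bound.

It remains to prove stability. The segments $\Sigma_j=[a_j,a_j+t]\times\{y_j\}$ are $8t$-separated. Define

$$\vartheta(a,y)=\max_j\ \theta_j\Big(4t-\tfrac12\operatorname{dist}_\infty((a,y),\Sigma_j)\Big)_+,\qquad\psi_a(y)=\operatorname{clip}(y)-a+\vartheta(a,y).$$

The function $\vartheta$ is $1/2$-Lipschitz and equals $4t\theta_j$ on $\Sigma_j$. It vanishes for $y\le1/8$ and for $y\ge1$. Hence, on $S_j$,

$$P_x^\theta\psi_{g_\theta(x)}=a_j-g_\theta(x)+t\theta_ju_j(x)=0.$$

The left side also vanishes outside the sets. The slope of $\psi_a(y)$ in $a$ lies in $[-3/2,-1/2]$. Property 1 therefore applies with $A=3$ to the model formed by the laws $P_x^\theta$, for fixed $\theta$ and all $x$. **Q.E.D.**

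**proof of Theorem 3:** For the upper bound in (a), Lemma 2 with $G=F$ gives $C(d/n)^{1/q}$. Theorems 1 and 2 with $\rho=\rho_n$ give $CK(\rho_n+h)$. Use the better of the two estimators.

For the lower bound, use the uniform design on $[0,1]$. The laws $N(\mu,1/4)$ with $|\mu|\le1/2$ form a $54$-stable model, and $H^2(N(0,1/4),N(\mu,1/4))\le\mu^2$. Assign mean $0$ or $h/2$ to each of $d$ equal intervals. Lemma 3 gives a risk of at least $ch$.

Next let $M=\min\{d,\lfloor\rho_n^{-2}\rfloor\}$. Take $M$ equal intervals $S_j$, with $u_j=\mathbf 1_{S_j}$ and $a_j=j/(8M)$. Put $t=c_1(M/n)^{1/q}$. Then $t\le c_1\rho_n$ and $t^2M\le c_1^2$. For small $c_1$, Lemma 5 applies with $c_0=1/8$. It gives a risk of at least $c\min\{(d/n)^{1/q},\rho_n\}$ for the dictionary $\{g_\theta\}$. This proves (a).

For (b), use the same dictionary with $d=\lfloor\rho_n^{-2}\rfloor$. Every estimator has risk at least $c\rho_n$ under one of the laws of Lemma 5. That law belongs to $\mathcal N_\rho(F,\mathcal P)$ for its own model $\mathcal P$. Since $h\le\rho_n^{q/2}$, stability and Theorem 1 give $R_{n,d}(\mathcal P,\rho)\le C(\rho+\rho_n^{q/2})$. **Q.E.D.**

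**proof of Theorem 4:** Constants may now depend on $p,K,k,\beta$, and we may assume that $n$ is large. With $\gamma'=\min(\gamma,2)$, the stated rate has the order of

$$n^{-1/(2+\gamma)}+n^{-1/(q+\gamma')}. \tag{16}$$

*Upper bound.* The Hölder ball has a sup-norm $\varepsilon$-net $F$ with $\log|F|\le C\varepsilon^{-\gamma}$ [20]. If $\gamma\le2$, apply Lemma 2 with $\varepsilon=n^{-1/(q+\gamma)}$. If $\gamma>2$, take $\varepsilon=n^{-1/(2+\gamma)}$, so that $h\le C\varepsilon$. Then apply Theorems 1 and 2 with $\rho=\max(\varepsilon,\rho_n)$.

*Lower bound.* Divide $[0,1]^k$ into $M=2^{kJ}$ cubes of side $2^{-J}$. Let $S_j$ be the concentric cubes of half that side. Let $u_j$ be rescaled copies of one nonzero smooth bump with values in $[0,1]$, supported in $S_j$. Then $\|u_j\|^2\ge c/M$, and $t\sum_j\theta_ju_j$ has Hölder norm at most $CtM^{1/\gamma}$.

For the first term of (16), use the Gaussian model above, with $M\asymp n^{\gamma/(2+\gamma)}$ and $t$ a small multiple of $M^{-1/\gamma}$. Lemma 3 gives the bound.

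For the second term, take the largest $M=2^{kJ}\le n^{\gamma'/(q+\gamma')}$, and put $t=c_1(M/n)^{1/q}$. Then

$$t\asymp n^{-1/(q+\gamma')},\qquad t\le c_1M^{-1/\gamma'},\qquad t^2M\le c_1^2.$$

For small $c_1$, the sum of bumps has Hölder norm at most $1/2$. If $\gamma\le1$, then $tM\le c_1$, and the first case of Lemma 5 applies with $g_0=0$.

If $\gamma>1$, we need a smooth $g_0$ with many distinct plateaus. We use a construction in the spirit of Whitney's example [21]. Number the children of each dyadic cube from $0$ to $2^k-1$. Let $e_i(x)$ be the number of the cube of side $2^{-i}$ that contains $x$. Put $\delta_i=1/(40ki^2)$, and let $U_i$ be the set of points within $\delta_i2^{-i}$ of a face of such a cube.

Multiply $e_i$ by a smooth cutoff on each cube. This gives $\tilde e_i$ with $0\le\tilde e_i\le e_i$, equal to $e_i$ outside $U_i$, and with Hölder norm at most $C(i^22^i)^\beta$. Set

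$$g_0=c_0\sum_{i=1}^J2^{-ki}\tilde e_i.$$

Since $\beta<k$, the series $\sum_i2^{-ki}(i^22^i)^\beta$ converges. For a small $c_0\le1/8$ independent of $J$, the function $g_0$ thus has Hölder norm at most $1/2$ and values in $[0,1/8]$.

Discard each $S_j$ that meets some $U_i$ with $i\le J$. If $S_j$ meets $U_i$, then $\delta_i2^{-i}\ge2^{-J}/4$, so the whole cube around $S_j$ lies within $5\delta_i2^{-i}$ of a face of level $i$. The discarded cubes therefore have total volume at most $\sum_i10k\delta_i<1/2$.

At least $M/2$ sets remain. On each of them $g_0$ is constant, and the values are distinct multiples of $c_0/M$, because different cubes have different digit sequences. For small $c_1$, the second case of Lemma 5 gives a risk of at least $ct$. **Q.E.D.**
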